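# The cost of uniform error bounds for compositions and convex combinations of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $W$-mapping and the $V$-mapping merge nonexpansive mappings $T_1,\dots,T_k$ into one mapping $S$. We ask how many evaluations of the $T_i$ are needed if approximate fixed points of $S$ are to be approximate fixed points of every $T_i$, uniformly in $k$. We allow all compositions and convex combinations with coefficients fixed in advance, including arbitrary repetitions. If at most $rk$ evaluations are made, then every real Banach space of dimension at least two carries nonexpansive mappings fixing $0$, and a unit vector $x$, such that $T_jx=-x$ for some $j$ and
$$\|x-Sx\|\le\min\{Mr^2/\log k,\ M^r/\log^2k\},$$
where $M$ is an absolute constant. A uniform error bound therefore costs $\Omega(k\sqrt{\log k})$ evaluations. In $q$-uniformly convex spaces, $O(k\log^qk)$ evaluations suffice. For $q=2$, the order $1/\log^2k$ is exact for every fixed $r$, and we characterize the nonincreasing error-bound weights attainable for infinite families by uniformly convergent constructions.

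## 1. Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. Let $T_1,T_2,\dots:C\to C$ be nonexpansive mappings with $\mathcal F:=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. All logarithms are to base $2$.

Shimoji and Takahashi [11] studied the $W$-mapping
$$U_{k,k+1}=I,\qquad U_{k,i}=\lambda_iT_iU_{k,i+1}+(1-\lambda_i)I,\qquad W_k=U_{k,1}. \tag{1}$$
Buong and Phuong [3] proposed the $V$-mapping
$$V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad \sum_i\alpha_i<\infty. \tag{2}$$
Here $\lambda_i,\alpha_i\in(0,1)$. In [14], (2) replaces (1) in viscosity algorithms for a general system of variational inequalities, which enters as one further nonexpansive mapping. The proofs there show that the residual of the merged mapping tends to zero, and then use the fact that its fixed points are the common fixed points.

It is natural to ask what a small residual says about the individual $T_i$, and whether a better construction would say more. One might, for example, sweep through the family several times in different orders. The following definition covers such possibilities.

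A *scheme of length $N$* consists of a word $(i_1,\dots,i_N)$ in the letters $1,\dots,k$ and numbers $a_{ts}\ge0$, $0\le s<t\le N+1$, with $\sum_sa_{ts}=1$ for each $t$. These data do not depend on $x$ or on the mappings. The scheme defines $S:C\to C$ by
$$\begin{cases}z_0=x,\\ y_t=\sum_{s<t}a_{ts}z_s,&1\le t\le N+1,\\ z_t=T_{i_t}y_t,&1\le t\le N,\end{cases}\qquad Sx=y_{N+1}. \tag{3}$$
The mapping $S$ is nonexpansive and fixes every point of $\mathcal F$. Schemes include (1), (2), finite convex combinations as in Bruck [2], and modular string averages [10] formed by composition and convex combination.

For $0<\varepsilon\le2$, define the *modulus*
$$\delta(S,\varepsilon):=\inf\Big\{\|x-Sx\|:\ p\in\mathcal F,\ \|x-p\|\le1,\ \max_i\|x-T_ix\|\ge\varepsilon\Big\}. \tag{4}$$
The infimum runs over all $C\subset X$, all families as above, and all $x$ and $p$. By a *uniform error bound* we mean a positive lower bound for (4) that does not depend on $k$.

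The closest earlier estimates concern prescribed constructions in Hilbert spaces. Cegielski and Zalas [5] treated convex combinations and products; see also [4, Facts 2.7 and 2.8]. For the mean of the mappings $(I+T_i)/2$, their inequality gives $\delta(S,\varepsilon)\ge c\varepsilon^2/k$. Sulaver [12, Theorem 3.1] recently bounded a weighted sum of the squared residuals for $W_k$, with weights of total mass at most one. We know of no earlier obstruction that applies to schemes with arbitrary repeated evaluations.

Our main result is such an obstruction. For $\dim X\ge2$ we prove the following.

- A uniform error bound requires length $\Omega(k\sqrt{\log k})$, even for $\varepsilon=2$. If $X$ is $q$-uniformly convex, length $O(k\log^qk)$ suffices.
- If $X$ is $2$-uniformly convex and $r,\varepsilon$ are fixed, the best modulus at length $rk$ has exact order $1/\log^2k$.
- If $X$ is $2$-uniformly convex and the word consists of complete sweeps in a bounded number of different orders, a uniform error bound costs $\Theta(k\log^2k)$ evaluations.

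Theorem 3.4 treats infinite families. For arbitrary words and $q=2$, we do not close the gap between $k\sqrt{\log k}$ and $k\log^2k$.

The proofs borrow several ideas. The splitting of words is due to Alon and Maass [1], who used it for branching programs. Slowly turning lines are a standard bad example for cyclic projections; see the end of [9]. The bisection in our algorithm comes from the usual proof of the Rademacher–Menshov inequality; see [6].

## 2. Preliminaries and Algorithms

For $q\ge2$, the space $X$ is *$q$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^q$ for some $c>0$. Hilbert spaces are $2$-uniformly convex, and $L_p$ is $\max\{p,2\}$-uniformly convex for $1<p<\infty$.

**Lemma 2.1.** ([13]) *If $X$ is $q$-uniformly convex, there is $\beta>0$ such that, for all $u,v\in X$ and $\gamma\in[0,1]$,*
$$\|\gamma u+(1-\gamma)v\|^q\le\gamma\|u\|^q+(1-\gamma)\|v\|^q-\beta\gamma(1-\gamma)\|u-v\|^q.$$

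**Lemma 2.2.** ([8]) *Every two-dimensional normed space has a Euclidean norm $|\cdot|$ with $|v|\le\|v\|\le\sqrt2\,|v|$.*

**Lemma 2.3.** ([7]) *A sequence of $n$ distinct real numbers has a monotone subsequence of length at least $\sqrt n$.*

Let $E$ be a set of letters. Putting $T_i=I$ for $i\notin E$ and substituting in (3) gives a new scheme, the *restriction to $E$*. Its word is obtained by deleting the letters outside $E$.

Suppose that every letter of $E$ occurs exactly $R\ge1$ times, and write $t_a(i)$ for the position of the $a$-th occurrence of $i$. The *type* of an ordered pair $(i,i')$ of distinct letters is the set $\{(a,b):t_a(i)<t_b(i')\}$. There are at most $\binom{2R}{R}\le4^R$ types, and deleting other letters does not change them.

**Lemma 2.4.** (cf. [1]) *If $|E|\ge4^Rn$, there are disjoint sets $P,Q\subset E$ of size $n$ such that all pairs in $P\times Q$ have the same type.*

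*Proof.* Start with disjoint sets $P,Q$ of size $2^{2R-1}n$ and with $a=b=1$. While $a,b\le R$, perform the following step.

Sort the positions $t_a(i)$, $i\in P$, and $t_b(i')$, $i'\in Q$, into a lower and an upper half. Suppose that at least half of the lower positions come from $P$. Then at least half of the upper positions come from $Q$. We can therefore keep half of each set so that $t_a(i)<t_b(i')$ for all remaining pairs, and we increase $a$ by one. Otherwise, keep half of each set so that the opposite inequality holds, and increase $b$.

There are at most $2R-1$ steps, so at least $n$ letters remain in each set. For every remaining pair, the steps are the comparisons that merge its two lists of positions. Their outcomes are the same for all pairs, and hence so are the types. ∎

For $i,i'\in\{0,1\}^d$, let $h(i,i')$ be $d$ minus the length of their longest common prefix. Then $h$ is an ultrametric.

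**Lemma 2.5.** *Suppose that every letter of $E$ occurs exactly $R$ times, and that $|E|\ge4^{Rd}$ for an integer $d\ge1$.*

(i) *Some $E_1\subset E$ can be identified with $\{0,1\}^d$ so that, for $1\le l\le d$, the word restricted to $E_1$ has at most $R\,2^{d-l+1}$ positions $t$ with $h(i_t,i_{t+1})=l$.*

(ii) *Some $E_2\subset E$ can be identified with $\{1,\dots,n\}$, where $n\ge2^{d/4^R}$, so that the word restricted to $E_2$ satisfies $\sum_t|i_{t+1}-i_t|\le3Rn$.*

*Proof.* Apply Lemma 2.4 with $n=4^{R(d-1)}$, and repeat inside $P$ and $Q$. After $d$ rounds we obtain $E_1=\{0,1\}^d$. Let $E(v)$ denote the set of its letters with prefix $v$. By construction, all pairs in $E(v0)\times E(v1)$ have one type $c(v)$.

(i) Consider the word restricted to $E_1$. Suppose that $i_t\in E(v)$ and $i_{t+1}\notin E(v)$, and let $t=t_a(i_t)$. All pairs $(i,i_{t+1})$ with $i\in E(v)$ have the same type. Thus $t_a(i)<t+1$ for all these $i$, and
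$$t=\max_{i\in E(v)}t_a(i).$$
So $t$ is determined by $a$, and the word leaves $E(v)$ at most $R$ times. If $h(i_t,i_{t+1})=l$, then at time $t$ the word leaves one of the $2^{d-l+1}$ sets $E(v)$ with $v$ of length $d-l+1$. This gives (i).

(ii) Order $E_1$ lexicographically. Let $n_c(v)$ be the largest size of a subset of $E(v)$ in which all pairs $i<i'$ have type $c$. Then
$$n_c(v)\ge\max\{n_c(v0),n_c(v1)\}\ \text{ for all }c,\qquad n_{c(v)}(v)\ge n_{c(v)}(v0)+n_{c(v)}(v1).$$
By induction, $\prod_cn_c(v)\ge|E(v)|$. Hence there is a set $E_2$ of size $n\ge2^{d/4^R}$ in which all pairs $i<i'$ have one type. Number its letters $1,\dots,n$ in increasing order and restrict the word to them. Each function $i\mapsto t_a(i)$ is monotone.

Suppose that $t=t_a(i)$ with $1<i<n$, and that $|i_{t+1}-i|\ge2$. The letters $i-1,i,i+1$ then lie on the same side of $i_{t+1}$. Consequently $t_a(i\pm1)<t+1$, so both numbers are smaller than $t_a(i)$. This contradicts monotonicity.

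Thus a step larger than one can start only at one of the $2R$ occurrences of $1$ and $n$. The sum of all steps is at most $Rn+2Rn$. ∎

We call a scheme *$\sigma$-blind* if there are nonexpansive mappings $T_i:X\to X$ with $T_i0=0$, a unit vector $x$, and an index $j$ such that
$$T_jx=-x\qquad\text{and}\qquad\|x-Sx\|\le\sigma.$$
In that case $\delta(S,\varepsilon)\le\sigma$ for all $\varepsilon\in(0,2]$. The next lemma deduces blindness from the word alone.

**Lemma 2.6.** *Let $\dim X\ge2$, and let $(i_1,\dots,i_N)$ be the word of a scheme restricted to a nonempty set $E$. Let $\rho$ be a metric on $E$. Suppose that functions $\varphi_j:E\to\mathbb R$, $j\in E$, satisfy $\varphi_j(j)=\pi$ and, for all $i,i'\in E$,*
$$\frac{|\{j:\varphi_j(i)\ne0\}|}{|E|}\le\eta,\qquad\frac1{|E|}\sum_{j\in E}\big(\varphi_j(i)-\varphi_j(i')\big)^2\le\rho(i,i'). \tag{5}$$
*Then the scheme is $\sigma$-blind with $\sigma=4\eta+\sum_{t<N}\rho(i_t,i_{t+1})$.*

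*Proof.* Fix a two-dimensional subspace of $X$ and a Euclidean norm on it as in Lemma 2.2. In orthonormal coordinates put
$$e(\theta)=(\cos\theta,\sin\theta),\qquad\nu(\theta)=\|e(\theta)\|\in[1,\sqrt2],\qquad u(\theta)=e(\theta)/\nu(\theta).$$
Choose $f_\theta\in X^*$ with $\|f_\theta\|=f_\theta(u(\theta))=1$.

The function $\nu$ is periodic and Lipschitz. The function $\omega\mapsto\nu(\theta+\omega)-f_\theta(e(\theta+\omega))$ is nonnegative and vanishes at $0$. Hence $f_\theta(e'(\theta))=\nu'(\theta)$ for almost every $\theta$. For these $\theta$, since $\nu\ge1$,
$$0\le1-f_\theta(u(\theta+\omega))\le\nu(\theta+\omega)-\nu(\theta)\cos\omega-\nu'(\theta)\sin\omega.$$
Integration yields
$$\frac1{2\pi}\int_0^{2\pi}\big[1-f_\theta(u(\theta+\omega))\big]\,d\theta\le\sqrt2\,(1-\cos\omega)\le\omega^2. \tag{6}$$

Now choose $j\in E$ and $\theta\in[0,2\pi)$ independently and uniformly at random. Set
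$$x=u(\theta),\qquad T_iv=\|v\|\,u(\theta+\varphi_j(i))\quad(i\in E),\qquad T_i=I\quad(i\notin E). \tag{7}$$
These mappings are nonexpansive and fix $0$, and $T_jx=-x$.

Put $\theta_0=\theta$ and $\theta_t=\theta+\varphi_j(i_t)$. In the restricted scheme, $z_t=(1-\ell_t)u(\theta_t)$ with $\ell_0=0$ and $\ell_t\in[0,1]$. Let $b_{ts}=1-f_{\theta_t}(u(\theta_s))\in[0,2]$. For $1\le t\le N$,
$$1-\ell_t=\|y_t\|\ge f_{\theta_t}(y_t)=\sum_{s<t}a_{ts}(1-\ell_s)(1-b_{ts}),$$
and therefore
$$\ell_t\le\sum_{s<t}a_{ts}(\ell_s+b_{ts}). \tag{8}$$
By (5) and (6), $\mathbb E\,b_{t0}\le2\eta$, and $\mathbb E\,b_{ts}\le\rho(i_s,i_t)$ for $s\ge1$. Induction in (8), with the triangle inequality for $\rho$, gives
$$\mathbb E\,\ell_t\le2\eta+\sum_{1\le l<t}\rho(i_l,i_{l+1}).$$
Moreover, $\|x-z_t\|\le\ell_t+\|u(\theta_0)-u(\theta_t)\|$, and the last term has mean at most $2\eta$. Thus $\mathbb E\|x-z_t\|\le\sigma$ for every $t$. By convexity, $\mathbb E\|x-Sx\|\le\sigma$, so some choice of $(j,\theta)$ has the required property. ∎

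We now introduce our algorithm, which applies the $V$-mapping of two mappings recursively.

**Algorithm 2.7.** Let $k\ge2$ and $r\ge1$ be integers. Put $m=\lceil\log k\rceil$, $\gamma=1/(m+2)$, and $T_i=I$ for $k<i\le2^m$. For each dyadic interval $J\subset\{1,\dots,2^m\}$ define
$$B_J=\gamma I+(1-\gamma)H_J,\qquad H_J=\begin{cases}T_i,&J=\{i\},\\ B_{J'}B_{J''},&J\text{ has left half }J'\text{ and right half }J''.\end{cases}$$
With $B=B_{\{1,\dots,2^m\}}$, set
$$S=\frac1r\sum_{l=1}^r\frac{I+B^l}{2}. \tag{9}$$
This is a scheme of length $rk$. Its word is $(k,\dots,1)$ repeated $r$ times.

## 3. Main results

We first prove the obstruction, and then analyze Algorithm 2.7.

**Theorem 3.1.** *There is an absolute constant $M$ with the following property. Let $X$ be a real Banach space with $\dim X\ge2$, and let $k\ge2$ and $r\ge1$ be integers. Let $S$ be a scheme for $k$ mappings of length at most $rk$. Then:*

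(i) *$S$ is $(Mr^2/\log k)$-blind;*

(ii) *$S$ is $(M^r/\log^2k)$-blind;*

(iii) *if the word of $S$ is a concatenation of $r$ permutations of $1,\dots,k$, at most $s$ of which are different, then $S$ is $(M4^sr/\log^2k)$-blind.*

*Proof.* Below, $K_1,K_2,K_3$ are absolute constants.

Put $R=2r$. At least $k/2$ letters occur at most $R$ times, and we let $E$ be the set of these letters. By appending evaluations whose results are not used, we may assume that each letter of $E$ occurs exactly $R$ times. Put
$$d=\Big\lfloor\frac{\log k-1}{4r}\Big\rfloor.$$
If $d=0$, then $\log k<5r$. In this case (i) and (ii) hold for large $M$, because the choice $T_i=-I$ shows that every scheme is $2$-blind. For (i) and (ii) we may thus assume that $d\ge1$. Then $|E|\ge4^{Rd}$ and
$$d\ge\frac{\log k}{10r}. \tag{10}$$

(i) Take $E_1=\{0,1\}^d$ from Lemma 2.5(i), and define
$$\varphi_j(i)=\pi\Big(1-\frac{2h(i,j)}d\Big)_+.$$
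For an integer $0\le l\le d$, exactly $2^l$ letters $j$ satisfy $h(i,j)\le l$. So the first condition in (5) holds with $\eta=2^{-d/2}$.

Let $h(i,i')=l\ge1$. The numbers $h(i,j)$ and $h(i',j)$ differ only when one of them is some $a<l$ and the other is $l$. Since $\sum_{n\ge1}n^22^{-n}=6$,
$$2^{-d}\sum_j\big(\varphi_j(i)-\varphi_j(i')\big)^2\le\frac{4\pi^2}{d^2}\,2^{1-d}\sum_{a<l}2^a(l-a)^2\le\frac{48\pi^2}{d^2}\,2^{l-d}.$$
Let $\rho(i,i')$ be the right-hand side, and put $\rho(i,i)=0$. This is an ultrametric, and Lemma 2.5(i) gives
$$\sum_t\rho(i_t,i_{t+1})\le\sum_{l=1}^dR\,2^{d-l+1}\cdot\frac{48\pi^2}{d^2}\,2^{l-d}=\frac{96\pi^2R}{d}.$$
By Lemma 2.6, $S$ is $(K_1R/d)$-blind. Assertion (i) now follows from (10).

For the other two assertions we use the following claim. *Suppose that the word, restricted to $n\ge2$ letters numbered $1,\dots,n$, satisfies $\sum_t|i_{t+1}-i_t|\le Dn$ with $D\ge1$. Then $S$ is $(K_2D/\log^2n)$-blind.*

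To prove the claim, take
$$\varphi_j(i)=\pi\Big(1-\frac{2\log(1+|i-j|)}{\log n}\Big)_+.$$
The first condition in (5) holds with $\eta=2/\sqrt n$. Fix $i\ne i'$ and put $\mu_j=1+\min\{|i-j|,|i'-j|\}$. Then
$$|\varphi_j(i)-\varphi_j(i')|\le\frac{2\pi}{\log n}\log\Big(1+\frac{|i-i'|}{\mu_j}\Big).$$
Each positive integer equals $\mu_j$ for at most four indices $j$. Therefore
$$\frac1n\sum_j\big(\varphi_j(i)-\varphi_j(i')\big)^2\le\frac{16\pi^2}{n\log^2n}\int_0^\infty\log^2\Big(1+\frac{|i-i'|}{\mu}\Big)d\mu=\frac{K_3|i-i'|}{n\log^2n}.$$
The right-hand side is a metric. Lemma 2.6 applies with $\sigma\le8/\sqrt n+K_3D/\log^2n$, which proves the claim.

(ii) By Lemma 2.5(ii), the claim applies with $D=3R$ and $\log n\ge d/4^R$. In view of (10), $S$ is $\sigma$-blind with
$$\sigma=\frac{600K_2\,r^3\,256^r}{\log^2k}.$$
This is at most $M^r/\log^2k$ if $M$ is large enough.

(iii) Number the letters in the order of the first permutation and apply Lemma 2.3 at most $s-1$ times. We obtain $n\ge k^{2^{1-s}}$ letters on which every permutation is monotone. Renumber them $1,\dots,n$. The claim then applies with $D=2r$, and (iii) follows. ∎

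For $p\in\mathcal F$ and a nonexpansive mapping $U$ fixing $p$, write
$$L_U(x)=\|x-p\|^q-\|Ux-p\|^q.$$
Note that
$$0\le L_U(x)\le q\,\|x-p\|^{q-1}\|x-Ux\|,\qquad L_{UU'}(x)=L_{U'}(x)+L_U(U'x). \tag{11}$$

**Theorem 3.2.** *Let $X$ be $q$-uniformly convex and let $S$ be given by Algorithm 2.7. There is a constant $K$, depending only on $q$ and $\beta$, such that*
$$\max_{i\le k}\|x-T_ix\|^q\le K\Big(1+\frac{\log^qk}{r}\Big)L_S(x),\qquad\forall x\in C,\ p\in\mathcal F. \tag{12}$$
*In particular,*
$$\delta(S,\varepsilon)\ge\frac{\varepsilon^q}{2qK}\min\Big\{1,\frac r{\log^qk}\Big\}.$$

*Proof.* In the computation of $Bx$, let $u_J$ be the point to which $B_J$ is applied. Thus $u_{J''}=u_J$ and $u_{J'}=B_{J''}u_J$. Put $\Delta_J=\|u_J-H_Ju_J\|$. Lemma 2.1 gives
$$L_{B_J}(u_J)\ge(1-\gamma)L_{H_J}(u_J)+\beta\gamma(1-\gamma)\Delta_J^q.$$
Iterating this down the dyadic tree by means of (11), and using $(1-\gamma)^{m+1}\ge1/3$, we get
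$$L_B(x)\ge\frac{\beta}{3(m+2)}\sum_J\Delta_J^q.$$

We have $\|u_{J'}-u_J\|\le\Delta_{J''}$. So $\|x-u_{\{i\}}\|$ is bounded by a sum of at most $m$ terms $\Delta_J$, over distinct intervals that do not contain $i$. Also $\|x-T_ix\|\le2\|x-u_{\{i\}}\|+\Delta_{\{i\}}$. By Hölder's inequality,
$$\|x-T_ix\|^q\le2^q(m+1)^{q-1}\sum_J\Delta_J^q\le A\,L_B(x),\qquad A:=\frac{3\cdot2^q(m+2)^q}{\beta}. \tag{13}$$

Next put $x_l=B^lx$ and $n=\lceil r/2\rceil$. Convexity, Lemma 2.1 and (11) yield
$$\begin{aligned}L_S(x)&\ge\frac1r\sum_{l=1}^r\Big[\frac12\sum_{a=0}^{l-1}L_B(x_a)+\frac\beta4\|x-x_l\|^q\Big]\\&\ge\frac14\sum_{l=0}^{n-1}\Big[L_B(x_l)+\frac\beta r\|x-x_l\|^q\Big].\end{aligned} \tag{14}$$
Applying (13) at $x_l$, we obtain
$$\|x-T_ix\|^q\le\big(2\|x-x_l\|+\|x_l-T_ix_l\|\big)^q\le2^{q-1}\big(2^q\|x-x_l\|^q+A\,L_B(x_l)\big).$$
Averaging over $0\le l<n$ and using (14) gives
$$\|x-T_ix\|^q\le2^{q+2}\Big(\frac{2^q}\beta+\frac Ar\Big)L_S(x).$$
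Since $m+2\le4\log k$, this proves (12). The bound on the modulus follows from (11). ∎

**Corollary 3.3.** *Let $\dim X\ge2$, $k\ge2$ and $0<\varepsilon\le2$.*

(i) *A scheme with $\delta(S,\varepsilon)\ge\delta_0>0$ has length at least $\frac k2\sqrt{\delta_0\log k/M}$.*

(ii) *If $X$ is $q$-uniformly convex, some scheme of length $k\lceil\log^qk\rceil$ satisfies $\delta(S,\varepsilon)\ge\varepsilon^q/(2qK)$.*

(iii) *If $X$ is $2$-uniformly convex, the supremum of $\delta(S,\varepsilon)$ over all schemes of length at most $rk$ is $\Theta(1/\log^2k)$, with constants depending on $X,r,\varepsilon$. Over the schemes in Theorem 3.1(iii) it is $\Theta(\min\{1,r/\log^2k\})$, with constants depending on $X,s,\varepsilon$.*

*Proof.* A scheme with positive modulus must evaluate every $T_i$, so its length $N$ is at least $k$. Theorem 3.1(i), with $r=\lceil N/k\rceil\le2N/k$, gives (i). The other assertions follow from Theorems 3.1 and 3.2 and the trivial bound $\delta(S,\varepsilon)\le2$. ∎

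We turn to infinite families. An *infinite scheme* is a sequence of schemes $S_k$ for $T_1,\dots,T_k$ such that
$$\|S_lx-S_kx\|\le\epsilon_k\|x-p\|,\qquad\forall l\ge k,\ x\in C,\ p\in\mathcal F, \tag{15}$$
where $\epsilon_k\to0$ does not depend on the family. Let $S$ denote its pointwise limit. It has *multiplicity at most $r$* if each letter occurs at most $r$ times in each $S_k$. It *admits the weights* $\{w_i\}$ if there is a constant $K'$ such that, for every family,
$$w_i\|x-T_ix\|^2\le K'\|x-Sx\|\,\|x-p\|,\qquad\forall i\ge1,\ x\in C,\ p\in\mathcal F. \tag{16}$$

For example, (2) is an infinite scheme of multiplicity one, with $\epsilon_k=2\sum_{i>k}\alpha_i$. Taking $T_i=0$ and all other mappings equal to $I$ shows that $w_i\le K'\alpha_i$. So $V$-mappings admit only summable weights.

**Theorem 3.4.** *Let $X$ be $2$-uniformly convex with $\dim X\ge2$, and let $\{w_i\}$ be positive and nonincreasing. The following are equivalent:*

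(a) *some infinite scheme of bounded multiplicity admits $\{w_i\}$;*

(b) *some infinite scheme of multiplicity one admits $\{w_i\}$;*

(c) *$w_i\log^2i\to0$.*

*With no bound on the multiplicity, some infinite scheme admits $\{w_i\}$ if and only if $w_i\to0$.*

*Proof.* Clearly (b) implies (a).

Assume (a), with multiplicity at most $r$. Fix $k\ge2$ and restrict each $S_l$, $l\ge2k$, to $E=\{k+1,\dots,2k\}$. The restrictions have length at most $rk$. Along a subsequence, their words coincide and their coefficients converge. Hence, on families with $T_i=I$ outside $E$, the limit $S$ is given by a scheme for $k$ mappings of length $N\le rk$.

Let $\mu=1-a_{N+1,0}$ in this scheme. If $T_i=0$ for all $i\in E$, then $S_kx=x$ and $Sx=(1-\mu)x$. So (15) gives $\mu\le\epsilon_k$, while (16) gives $\mu>0$. We may therefore write $S=(1-\mu)I+\mu S'$, where $S'$ is a scheme of length $N$. Applying Theorem 3.1(ii) to $S'$ and substituting in (16), we obtain
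$$4w_{2k}\le\frac{K'\epsilon_kM^r}{\log^2k}.$$
Since $\{w_i\}$ is nonincreasing, (c) follows.

Now assume (c). Put $D_0=\{1,2\}$ and $D_n=\{i:2^{2^{n-1}}<i\le2^{2^n}\}$ for $n\ge1$. Let $G_n$ be the mapping (9), with $r=1$, for the family $\{T_i:i\in D_n\}$. By (12) and Lemma 2.1, there is a constant $K_1$, depending only on $X$, such that
$$\|v-T_iv\|^2\le K_14^nL_{G_n}(v)\quad(i\in D_n),\qquad\|v-G_nv\|^2\le K_1L_{G_n}(v). \tag{17}$$
By (c), we can choose $K_2$ and integers $0=n_1<n_2<\cdots$ such that $w_i4^n\le K_22^{-l}$ whenever $i\in D_n$ and $n\ge n_l$. Define
$$U_l=G_{n_{l+1}-1}\cdots G_{n_l},\qquad S=\sum_{l\ge1}2^{-l}U_l. \tag{18}$$
Let $S_k$ be obtained from $S$ by replacing with $I$ every $U_l$ that involves a letter greater than $k$. Since $\|U_lx-x\|\le2\|x-p\|$, this is an infinite scheme of multiplicity one.

Let $i\in D_n$ with $n_l\le n<n_{l+1}$, and let $v$ be the input of $G_n$ in the computation of $U_lx$. By (11), (17) and the Cauchy–Schwarz inequality, $\|x-v\|^2\le nK_1L_{U_l}(x)$. Hence
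$$\|x-T_ix\|^2\le8\|x-v\|^2+2\|v-T_iv\|^2\le10K_14^nL_{U_l}(x).$$
Convexity gives $L_S(x)\ge2^{-l}L_{U_l}(x)$. Thus $w_i\|x-T_ix\|^2\le10K_1K_2L_S(x)$, and (11) yields (b).

It remains to treat unrestricted multiplicity. If (16) holds, the choice $T_i=0$, with all other mappings equal to $I$, gives $w_i\le K'\epsilon_{i-1}\to0$.

Conversely, suppose that $w_i\to0$. Choose $k_0=0$ and $2\le k_1<k_2<\cdots$ with $w_i\le2^{1-l}w_1$ for $i>k_{l-1}$. Let $U_l$ be the mapping (9) for $T_1,\dots,T_{k_l}$ with $r=\lceil\log^2k_l\rceil$, and define $S$ and $S_k$ from these $U_l$ as above. For $k_{l-1}<i\le k_l$, (12) gives
$$w_i\|x-T_ix\|^2\le4Kw_12^{-l}L_{U_l}(x)\le4Kw_1L_S(x).$$
Together with (11), this proves (16). ∎

**Remark 3.5.** The obstruction already occurs for linear mappings. In (7), halve $\varphi_j$ and replace $\|v\|$ by $f_{\theta+\varphi_j(i)}(v)$. Each $T_i$ is then a linear projection of norm one. Now $1-\ell_t=f_{\theta_t}(y_t)$ and $\ell_t\in[0,2]$, and (8) and the estimates after it are unchanged. The vector $T_jx$ is Euclidean-orthogonal to $x$, so $\|x-T_jx\|\ge1/\sqrt2$. Thus Theorem 3.1 holds for norm-one projections, with this inequality in place of $T_jx=-x$. In particular, it holds for orthogonal projections in the Euclidean plane.

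**Remark 3.6.** The modulus also controls the parameter of the implicit viscosity method with a constant anchor. Let $\dim X\ge2$ and
$$x_\tau=\tau u+(1-\tau)Sx_\tau,\qquad u\in C,\quad\|u-p\|\le1,\quad0<\tau<1.$$
Since $\|x_\tau-p\|\le1$ and $\|x_\tau-Sx_\tau\|\le2\tau$, the condition $\tau<\delta(S,1)/2$ guarantees $\max_i\|x_\tau-T_ix_\tau\|\le1$. On the other hand, $\|x_\tau-u\|\le\|u-Su\|/\tau$. So this guarantee fails for some family whenever $\tau>2\delta(S,2)$.

By Corollary 3.3, in a $2$-uniformly convex space and with $O(k)$ evaluations, the largest parameter for which the guarantee can be achieved has exact order $1/\log^2k$.
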